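\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\ds}{{\delta_\star}}
\newcommand{\ts}{\theta_\star}
\newcommand{\uu}{\mathsf u}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathsf T}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The $k$-step Laplace approximation]{How many Newton steps does the Laplace approximation need for variable selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62J12}
\keywords{Variable selection, Logistic regression, Laplace approximation, Newton's method, Leave-one-out analysis, Mixing times}
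\maketitle

\begin{abstract}
The one-step Laplace approximation of Hou, Wang and Atchad\'e scores each model by taking one Newton step from the lasso. We determine what each further step buys. In logistic regression with $p$ correlated Gaussian covariates, of which $s$ are active with coefficients as small as a constant times $\sqrt{\log(p)/n}$, the sample size needed by the $k$-step posterior is of exact order $s^{2^k/(2^k-1)}\log p$, with constants that do not depend on $k$. Hence $\log_2\log s+O(1)$ steps are necessary and sufficient at the optimal sample size $s\log p$. The lower bound holds for the lasso itself and for every value of the sparsity parameter of the prior. In contrast with classical theory, the rate of the initial estimator does not determine the answer: three steps need about $s^{8/7}$ observations from the lasso, and about $s^{6/5}$ from the worst rate optimal estimator. We also give conditions under which the Gibbs sampler mixes in $O(p\log s)$ iterations. The main tool is a dimension-free, two-sided quadratic convergence theorem for Newton's method.
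\end{abstract}

\section{Introduction}
Bayesian variable selection outside the linear model requires a score that can be computed quickly for a very large number of models. We study how much numerical optimization such a score must contain. The data are $n$ independent pairs $(y_i,x_i)\in\{0,1\}\times\rset^p$, with logistic log-likelihood
\[
\ell(\theta)=\sum_{i=1}^n y_i\pscal{\theta}{x_i}-\psi(\pscal{\theta}{x_i}),\qquad \psi(t)=\log(1+e^t).
\]
The true parameter $\ts$ has a support $\ds$ of size $s$, which we want to recover. A model $\delta\subseteq\{1,\dots,p\}$ has prior weight proportional to $p^{-\uu|\delta|}$, and its coefficients have standard Gaussian priors. Set $\bar\ell(\theta)=\ell(\theta)-\|\theta\|^2/2$, and let $\hat\theta^\delta$ maximize $\bar\ell$ among vectors supported in $\delta$. The leading term in the Laplace approximation of the log marginal likelihood of $\delta$ is $\bar\ell(\hat\theta^\delta)$.

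Scores built on exact maximizers have been studied through the extended BIC (\cite{CC,BD}) and through posterior distributions (\cite{BDT,LCM}). The analysis of \cite{LCM} comes arbitrarily close to the optimal signal strength, under conditions that include $s^3\log p=o(n)$. These scores require solving an optimization problem in every model visited. To avoid this, \cite{RAB} expand the likelihood at an initial guess. The one-step Laplace approximation (\textsf{OLAP}) of \cite{HWA} computes the lasso once, restricts it to $\delta$, takes one Newton step, and evaluates $\bar\ell$ there. The consistency theorem of \cite{HWA} concerns bounded fixed designs of limited coherence. It asks for $n\gtrsim s^4\log p$, and for each active variable to raise the log-likelihood by an amount of order $n$.

Between one step and full maximization lies a sequence of procedures, indexed by the number $k$ of steps. In fixed dimension one step is already efficient, and further steps affect only higher order terms (\cite{LeCam,JJV,Rob}). Here we ask whether, in high dimensions, further steps can take the place of observations, and at what rate of exchange.

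\subsection{Main contributions}
We answer this question for Gaussian designs with a well-conditioned covariance matrix, with no coherence or irrepresentability condition. Started from the lasso, the $k$-step procedure recovers signals of the optimal order $\sqrt{\log(p)/n}$ if and only if
\[
n\gtrsim s^{2^k/(2^k-1)}\log p
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}, Corollary \ref{cor}). The constants are uniform in $k$. This locates the necessary number of steps to within one, at every sample size down to order $s\log p$.

The result uses more than the rate of the lasso. It also uses the fact that deleting one observation barely changes the lasso. This stability is irrelevant for two steps and matters at the third (Theorem \ref{thm:three}). The exponents of $s$ in the required sample size are as follows.
\begin{center}
\smallskip
\begin{tabular}{l|cccc}
initial estimator & $k=1$ & $k=2$ & $k=3$ & general $k$\\ \hline
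lasso & $2$ & $4/3$ & $8/7$ & $2^k/(2^k-1)$\\
worst rate optimal & $2$ & $4/3$ & $6/5$ & at most $2k/(2k-1)$
\end{tabular}
\smallskip
\end{center}
When $n\gtrsim s^{2k/(2k-1)}\log p$, we show in addition that the Gibbs sampler started from the lasso support mixes in $O(p\log s)$ iterations (Theorem \ref{thm:mix}).

The difficulty is that the textbook proof of quadratic convergence needs a Lipschitz Hessian. In dimension $s$ this is not available with a bounded constant when $n\ll s^{3/2}$, and all our thresholds with $k\ge2$ have exponents below $3/2$. Theorem \ref{thm:newton} restores quadratic convergence for stable starting points, and gives a matching lower bound. Its proof runs the algorithm on the $n$ leave-one-out data sets, a device that we take from \cite{ZB,MWCC}; see also \cite{EK,SC}. Newton steps in high-dimensional regression have also been analyzed for data removal (\cite{ZAKRM,RH}), where the starting point is the exact optimum for a nearby data set.

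\subsection{Outline}
Section \ref{sec:kstep} defines the procedure and states the results on selection and sampling. Section \ref{sec:newton} states the result on Newton's method. Section \ref{sec:concl} lists what remains open. The proofs are in the appendix.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf e_j$ for the coordinate vectors. The vector $\theta_\delta$ agrees with $\theta$ on $\delta$ and vanishes elsewhere. We identify it with an element of $\rset^{|\delta|}$ when convenient. For $\phi\in\rset^n$, $|\phi|_n=\|\phi\|/\sqrt n$. The letters $c,C$ denote positive constants that may change from line to line, and never depend on $n,p,s,k$. Throughout,
\[
\eps=\sqrt{\frac{s\log p}{n}},\qquad \beta_\star=\min_{j\in\ds}|\theta_{\star j}|.
\]

\section{The $k$-step Laplace approximation}\label{sec:kstep}
Given an initial estimator $\tilde\theta\in\rset^p$ and a model $\delta$, define
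\[
\theta^\delta_0=\tilde\theta_\delta,\qquad
\theta^\delta_{k+1}=\theta^\delta_k-\big([\nabla^2\bar\ell(\theta^\delta_k)]_{\delta\delta}\big)^{-1}[\nabla\bar\ell(\theta^\delta_k)]_\delta .
\]
The $k$-step posterior is the distribution on all $2^p$ models given by
\[
\Pi_k(\delta)\propto p^{-\uu|\delta|}\exp\big(\bar\ell(\theta^\delta_k)\big).
\]
Thus $\Pi_1$ is \textsf{OLAP}. We make the following assumption, in which $\kappa\ge1$ is a constant.

\begin{assumption}\label{H}
\begin{enumerate}
\item The pairs $(y_i,x_i)$ are i.i.d., with $x_i\sim\mathbf N(0,\Sigma)$ and $\PP(y_i=1\mid x_i)=\psi'(\pscal{\ts}{x_i})$.
\item The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|\ts\|\le\kappa$.
\item We have $s\ge1$ and $2\le n\le p$.
\end{enumerate}
\end{assumption}

\subsection{Initial estimator}
We call $\tilde\theta$ \emph{rate optimal}, with constant $M$, if $\|\tilde\theta-\ts\|\le M\eps$ with probability at least $1-M/n$. We call it \emph{stable} if, in addition, there are estimators $\tilde\theta^{(i)}$ that do not use observation $i$ such that, with probability at least $1-M/n$,
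\[
\max_{i\le n}\|\tilde\theta-\tilde\theta^{(i)}\|\le \frac{M\eps}{1+s/\sqrt n}.
\]
The lasso with tuning constant $a$ is the minimizer of
\[
-\ell(\theta)/n+\lambda\|\theta\|_1,\qquad \lambda=a\sqrt{\log(p)/n}.
\]
Its leave-one-out version omits the $i$-th term of $\ell$. The next proposition, whose proof uses familiar arguments (see \cite{BRT}), shows that the lasso is stable.

\begin{proposition}\label{prop:lasso}
Assume H\ref{H}. There are $a_0\ge1$, $c$ and $C$, depending only on $\kappa$, such that if $a\ge a_0$ and $a\eps\le c$, then the following holds with probability at least $1-C/n$. The lasso and its leave-one-out versions are unique, have at most $Cs$ nonzero entries, and satisfy
\[
\|\tilde\theta-\ts\|\le Ca\eps,\qquad \max_i\|\tilde\theta-\tilde\theta^{(i)}\|\le C\eps/\sqrt n .
\]
\end{proposition}
\begin{proof}See Section \ref{pf:lasso}.\end{proof}

\subsection{Statistical properties}
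We begin with sufficient conditions.

\begin{theorem}\label{thm:upper}
Assume H\ref{H}, and let $k\ge1$. Set $q=2^k$ if $\tilde\theta$ is stable, and $q=2k$ if it is only rate optimal. There is $C$, depending only on $\kappa$ and $M$, such that if
\[
n\ge Cs\log p,\qquad \uu\log p\ge C\log p+n(C\eps)^{2q},\qquad n\beta_\star^2\ge C\uu\log p,
\]
then $\Pi_k(\ds)\ge1-1/p$ with probability at least $1-C/n$.
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

With a suitable $\uu$, the lasso followed by $k$ steps therefore detects signals of order $\sqrt{\log(p)/n}+(C\eps)^{2^k}$. The second term cannot be avoided.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,a_1$ with the following property. Let $\tilde\theta$ be the lasso with $a\ge a_1$. Suppose that $s\ge20$ and $Cs\log p\le n\le p$, where $C$ depends only on $a$, and let $\sqrt{\log(p)/n}\le\beta\le s^{-1/2}$. Then there is a pair $(\Sigma,\ts)$ that satisfies H\ref{H} with $\kappa=\kappa_0$ and $\beta_\star=\beta$, and for which the following holds with probability at least $1-C/n$. For all $\uu>0$ and $1\le k\le n$, with $q=2^k$,
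\begin{enumerate}
\item $\Pi_k(\ds)\le p^{\uu}\exp(-n\eps^{2q})$;
\item if $\beta\le\eps^q$, then $\Pi_k(\ds)\le\exp(-n\eps^{2q})\le1/p$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

\begin{remark}
The example has one inactive covariate that is a noisy copy of the true linear predictor. The lasso puts weight on it, because it is cheap in $\ell_1$ norm. Restricting the lasso to $\ds$ discards this weight, so the true model gets a worse starting point than its competitors. Part (1) shows that, for fixed $\uu$, this defeats even strong signals. Part (2) compares two models of equal size, so it holds for any prior that depends only on $|\delta|$.
\end{remark}

Let $\mathcal M$ be the set of pairs $(\Sigma,\ts)$ that satisfy H\ref{H} and $\beta_\star\ge b\sqrt{\log(p)/n}$. This is the familiar information-theoretic order for the signal strength (see the discussion in \cite{LCM}). Since $\|\ts\|\le\kappa$, it forces $n\gtrsim s\log p$.

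\begin{corollary}\label{cor}
Let $\tilde\theta$ be the lasso, and fix $\kappa,a,\uu,b$ large enough, in this order. There are $c,C$ such that the following holds for all $k\ge1$ and $Cs\log p\le n\le p$.
\begin{enumerate}
\item If $n\ge Cs^{2^k/(2^k-1)}\log p$, then for every element of $\mathcal M$, $\Pi_k(\ds)\ge1-1/p$ with probability at least $1-C/n$.
\item If $n\le cs^{2^k/(2^k-1)}\log p$, then for some element of $\mathcal M$, $\Pi_k(\ds)\le1/p$ with probability at least $1-C/n$.
\end{enumerate}
If moreover $\eps^2\le\min(c,C^{-2})$, then (1) applies when $k\ge k_\star+1$, and (2) applies when $k\le k_\star-1$, where
\[
k_\star=\log_2\frac{\log(n/\log p)}{\log(n/(s\log p))}.
\]
\end{corollary}
\begin{proof}
Let $q=2^k$, and let $C_1\ge1$ be the constant of Theorem \ref{thm:upper}. We have $n\eps^{2q}=s\eps^{2(q-1)}\log p$. In case (1), $s\eps^{2(q-1)}\le C^{1-q}$, so $n(C_1\eps)^{2q}\le\log p$ if $C\ge C_1^4$, and Theorem \ref{thm:upper} applies. In case (2), take $c=b^{-2}$. Then $s\eps^{2(q-1)}\ge b^2$, so $\beta=b\sqrt{\log(p)/n}$ is at most $\eps^q$. For large $C$ we also have $s\ge20$ and $\beta\le s^{-1/2}$, and Theorem \ref{thm:lower}(2) applies.

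Finally, $2^{k_\star}=1+x$ with $x=\log(s)/\log(\eps^{-2})$. The condition of (1) follows from $q-1\ge2x$, and that of (2) from $q-1\le x/2$.
\end{proof}

When $n$ is a large constant multiple of $s\log p$, we get $k_\star=\log_2\log s+O(1)$ as $s\to\infty$.

\subsection{The rate of the initial estimator is not enough}
The two values of $q$ in Theorem \ref{thm:upper} agree for $k\le2$. For $k=3$ they give the sample sizes $s^{8/7}\log p$ and $s^{6/5}\log p$. The second exponent is also sharp.

\begin{theorem}\label{thm:three}
There is an absolute constant $\kappa$ with the following property. Fix $1<\alpha<6/5$ and $\uu>0$, and let $n=p=\lceil s^\alpha\rceil$. For all large $s$ there are a pair $(\Sigma,\ts)$ satisfying H\ref{H} with $\beta_\star=s^{-1/2}$, and an initial estimator with $\|\tilde\theta-\ts\|\le\kappa\eps$ almost surely, such that $\Pi_3(\ds)\to0$ in probability as $s\to\infty$.
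\end{theorem}
\begin{proof}See Section \ref{pf:three}.\end{proof}

\begin{remark}
For $\alpha>8/7$ and large $\uu$, three steps from the lasso succeed on the same data. The bad estimator is built for the given $\ts$. It becomes rate optimal for every $\ts$ if we replace it by the lasso whenever the two are more than $C\eps$ apart.
\end{remark}

\subsection{MCMC sampling and mixing time}
We use the single-site Gibbs sampler of \cite{HWA}. From the state $\delta$, draw $j$ uniformly from $\{1,\dots,p\}$, and move to $\delta^j=\delta\triangle\{j\}$ with probability $\Pi_k(\delta^j)/(\Pi_k(\delta)+\Pi_k(\delta^j))$. One iteration costs $O(k(nd^2+d^3))$ operations, where $d=|\delta|+1$.

\begin{theorem}\label{thm:mix}
Assume H\ref{H}. Let $\tilde\theta$ be the lasso with $a\ge a_0$, and start the chain $(\delta^{(N)})$ at its support. There is $C$ depending only on $(\kappa,a)$, and for each $\uu\ge C$ a constant $C_\uu$, such that the following holds. If
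\[
n\beta_\star^2\ge C\uu\log p,\qquad n\ge C_\uu s^{2k/(2k-1)}\log p,
\]
then with probability at least $1-C/n$ over the data, for all $N\ge0$,
\[
\|\PP(\delta^{(N)}\in\cdot\mid\text{data})-\Pi_k\|_{\rm tv}\le C\big(se^{-N/(Cp)}+p^{-1}\big).
\]
\end{theorem}
\begin{proof}See Section \ref{pf:mix}.\end{proof}

For $k\le2$ this is the sample size of Corollary \ref{cor}. For $k\ge\log s$ it is of order $s\log p$. The initial state may omit active variables. For comparison, the bound of \cite{HWA} is $O(s^2p\log p)$ from a state of size $O(s)$ that contains $\ds$, and the worst-case bound of \cite{YWJ} for the linear model grows with $n$. The order $p\log s$ cannot be improved when a number of order $s$ of coordinates are initially wrong, since each of them must be drawn at least once.

\section{Newton's method in high dimensions}\label{sec:newton}
This section involves neither sparsity nor a well-specified model. Let $(y_i,z_i)$, $i\le n$, be independent pairs with $y_i\in[0,1]$ and $z_i\sim\mathbf N(0,I_d)$, where $n\ge2$. For a nonrandom matrix $0\prec Q\preceq I_d$, let $\hat\eta$ minimize
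\[
F(\eta)=\frac1n\sum_{i=1}^n\big[\psi(\pscal{z_i}{\eta})-y_i\pscal{z_i}{\eta}\big]+\frac12\eta^\T Q\eta .
\]
Let $(\eta_k)$ be the Newton iterates for $F$ from a data-dependent point $\eta_0$. For each $i$, let $\eta_0^{(i)}$ be any function of the observations other than the $i$-th. Set
\begin{gather*}
e_k=\|\eta_k-\hat\eta\|,\qquad \rho=\frac{d+\log n}{n},\qquad \Gamma=1+\frac d{\sqrt n},\\
E=e_0+\sqrt\rho+\Gamma\max_i\|\eta_0-\eta_0^{(i)}\|.
\end{gather*}

\begin{theorem}\label{thm:newton}
For $K\ge1$ there are $c,C$, depending only on $K$, such that if $d\log n\le cn$, then the following implications hold with probability at least $1-C/n$.
\begin{enumerate}
\item If $\|\hat\eta\|\le K$ and $e_0\le c$, then $e_{k+1}\le Ce_k(e_k+\rho)\le e_k$ for all $k$.
\item If $\|\hat\eta\|\le K$ and $E\le c$, then $e_k\le(CE)^{2^k}$ for $k\le n$.
\item If $1/K\le\|\hat\eta\|\le K$ and $E\le c$, then $e_k\ge(ce_0)^{2^k}$ for $k\le n$.
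\end{enumerate}
In each case, $ce_k^2\le F(\eta_k)-F(\hat\eta)\le Ce_k^2$.
\end{theorem}
\begin{proof}See Section \ref{pf:newton}.\end{proof}

\begin{remark}
The usual bound on the Lipschitz constant of the Hessian is $\sup_{\|v\|=1}n^{-1}\sum_i|\pscal{z_i}{v}|^3$, which is at least of order $d^{3/2}/n$. The directions responsible are those aligned with a few observations. They produce the linear term $\rho e_k$ in (1), and the proof of Theorem \ref{thm:three} shows that this term is attained. The content of (2) is that iterates from a stable starting point stay away from these directions.
\end{remark}

\section{Concluding remarks}\label{sec:concl}
Each additional Newton step roughly halves the excess exponent in the sample size, so a few steps bring \textsf{OLAP} close to the performance of full maximization. Our results are confined to logistic regression with Gaussian covariates, a setting that neither contains nor is contained in that of \cite{HWA}, and we have not tracked the constants. Two questions remain open within this setting. For $k\ge4$ we do not know the exact exponent for the worst rate optimal estimator. For $k\ge3$ we do not know whether the Gibbs sampler mixes rapidly at every sample size at which $\Pi_k$ is consistent.

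\appendix
\section{Proof of Theorem \ref{thm:newton}}\label{pf:newton}
We use that $\psi',\psi'',\psi''',\psi''''$ are bounded by $1$. We also use the following elementary fact. If $g$ is convex and $\nabla^2g\succeq cI$ on the ball of radius $1/2$ around $\theta$, then for all $h$,
\begin{equation}\label{convex}
g(\theta+h)-g(\theta)-\pscal{\nabla g(\theta)}{h}\ge c'\min(\|h\|^2,\|h\|).
\end{equation}
In particular, if $\|\nabla g(\theta)\|$ is small, then $g$ has a unique minimizer, at distance at most $C\|\nabla g(\theta)\|$ from $\theta$.

Let $Z$ be the matrix with rows $z_i$, and $Z_I$ its submatrix with rows in $I$. The next lemma uses two standard ideas: separating the few large coordinates of $Zv$ from the rest (\cite{ALPT}), and the small-ball method (\cite{KM}).

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item Let $t\ge\log n$. With probability at least $1-e^{-t}$, we have $\max_i\|z_i\|^2\le C(d+t)$, and for all $\phi\in[0,\infty)^n$,
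\begin{equation}\label{weights}
\Big\|\frac1n\sum_i\phi_iz_iz_i^\T\Big\|\le C\Big(|\phi|_n+\frac{d+t}{n}\|\phi\|_\infty\Big).
\end{equation}
\item For $K\ge1$ there is $c>0$ such that, if $d\le cn$, the following holds with probability at least $1-Ce^{-cn}$. For all $\|\eta\|\le K$ and $\|v\|=1$, at least $cn$ indices satisfy $|\pscal{z_i}{\eta}|\le2$ and $|\pscal{z_i}{v}|\ge c$. If also $\|\eta\|\ge1/K$, at least $cn$ of these satisfy $|\pscal{z_i}{\eta}|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $|I|=j$, $\PP(\|Z_I\|>\sqrt j+\sqrt d+x)\le e^{-x^2/2}$ (\cite{DS}). Let $\varphi(j)=j\log(en/j)$, take $x^2=2t+4\varphi(j)$, and sum over $I$. With probability at least $1-e^{-t}$ we get $\|Z_I\|^2\le C(\varphi(|I|)+d+t)$ for all $I$. The case $|I|=1$ bounds $\|z_i\|$.

For a unit vector $v$, rank the numbers $\pscal{z_i}{v}^2$ in decreasing order. Those whose rank $j$ satisfies $\varphi(j)\le d+t$ sum to at most $C(d+t)$. Each remaining one, of rank $j$, is at most $C\varphi(j)/j=C\log(en/j)$. Since $\sum_j\log^2(en/j)\le Cn$, the Cauchy--Schwarz inequality gives (\ref{weights}).

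(2) Each of the events has probability bounded below in terms of $K$. They are Boolean combinations of at most six half-spaces, so they form a class of VC dimension $O(d)$. The Vapnik--Chervonenkis inequality concludes.
\end{proof}

We work on the events of the lemma, with $t=\log n$ and with $K+1$ in place of $K$. The condition $d\log n\le cn$ makes $\rho$ small, $n$ large and $\rho\log n$ bounded. Let $H=\nabla^2F$ and $h_k=\eta_k-\hat\eta$. A superscript $(i)$ means that the $i$-th term of $F$ is omitted and that the iteration starts at $\eta_0^{(i)}$.

By the lemma, $|Zv|_n\le C\|v\|$ for all $v$, and
\begin{equation}\label{hess}
cI\preceq H^{(i)}(\eta)\preceq H(\eta)\preceq CI\quad\text{if }\|\eta-\hat\eta\|\le1 .
\end{equation}
Taking $\phi_i=\min(1,|\pscal{z_i}{\eta-\eta'}|)$ in (\ref{weights}), we also get
\begin{equation}\label{lip}
\|H(\eta)-H(\eta')\|\le C(\|\eta-\eta'\|+\rho).
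\end{equation}
Since $\nabla F(\hat\eta)=0$, the Newton update reads
\begin{equation}\label{newton}
H(\eta_k)h_{k+1}=R(\hat\eta,h_k),
\end{equation}
where
\begin{gather*}
R(\eta,h)=\int_0^1[H(\eta+h)-H(\eta+th)]h\,dt=\frac1n\sum_ir(\pscal{z_i}{\eta},\pscal{z_i}{h})z_i,\\
r(x,t)=t\psi''(x+t)-\psi'(x+t)+\psi'(x)=\int_0^tv\psi'''(x+v)\,dv .
\end{gather*}
Part (1) and the last statement of the theorem follow from (\ref{hess})--(\ref{newton}). For later use,
\begin{equation}\label{rbounds}
\begin{split}
|r(x,t)|&\le\min(|t|,t^2),\\
|r(x,t)-r(x',t')|&\le t^2|x-x'|+(|t|+|t'|)|t-t'| .
\end{split}
\end{equation}

\subsection*{Proof of (2)}
Define $\|h\|_*=\|h\|+\sqrt\rho\|Zh\|_\infty$. Since $\|z_i\|\le C\sqrt{n\rho}$, we have $\|h\|_*\le C\Gamma\|h\|$. For $j=1,2$ and all $h,v,w$,
\begin{equation}\label{multi}
\frac1n\sum_i|\pscal{z_i}{h}|^j\,|\pscal{z_i}{v}|\,|\pscal{z_i}{w}|\le C\|h\|_*^j\|v\|\|w\| .
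\end{equation}
To see this, apply Cauchy--Schwarz and (\ref{weights}) with $\phi_i=|\pscal{z_i}{h}|^j$. We have $\rho\|\phi\|_\infty\le\|h\|_*^j$, so it suffices to check that $|\phi|_n\le C\|h\|_*^j$. For $j=1$ this is known. For $j=2$, (\ref{weights}) applied in the direction $h$ gives $|\phi|_n^2\le C(|\phi|_n+\|h\|_*^2)\|h\|_*^2$, which implies it.

We will prove a quadratic recursion for
\[
E_k=e_k+\Gamma\Delta_k,\qquad \Delta_k=\max_i\|h_k-h_k^{(i)}\|,
\]
where $h_k^{(i)}=\eta_k^{(i)}-\hat\eta^{(i)}$. This vector is always defined, because $Q\succ0$, and it is independent of $z_i$. Hence, with probability at least $1-4/n$,
\[
|\pscal{z_i}{h_k^{(i)}}|\le\sqrt{6\log n}\,\|h_k^{(i)}\|\qquad\text{for all }i\le n,\ 0\le k\le n.
\]
On this event $\sqrt\rho|\pscal{z_i}{h_k}|\le C\|h_k^{(i)}\|+\|h_k-h_k^{(i)}\|_*\le CE_k$. It follows that
\begin{equation}\label{deloc}
\|h_k\|_*+\max_i\|h_k^{(i)}\|_*\le CE_k,\qquad k\le n .
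\end{equation}
Also $\|\nabla F^{(i)}(\hat\eta)\|\le\|z_i\|/n$, so (\ref{convex}) gives
\begin{equation}\label{loo}
g:=\max_i\|\hat\eta-\hat\eta^{(i)}\|\le C\sqrt{\rho/n}.
\end{equation}

Suppose that $k<n$ and $E_k\le1$. By (\ref{newton})--(\ref{deloc}), $e_{k+1}\le CE_k^2$. Now fix $i$, and write a prime for the superscript $(i)$. Subtracting the two versions of (\ref{newton}) gives
\begin{align*}
H(\eta_k)(h_{k+1}-h'_{k+1})={}&[R(\hat\eta,h_k)-R(\hat\eta',h'_k)]+(R-R')(\hat\eta',h_k')\\
&+[H(\eta'_k)-H(\eta_k)]h'_{k+1}+(H'-H)(\eta_k')h'_{k+1}.
\end{align*}
By (\ref{rbounds})--(\ref{deloc}), the first term has norm at most $C(gE_k^2+E_k\Delta_k)$, and the third at most $C(g+\Delta_k)E_{k+1}$. The second and fourth terms involve only observation $i$. Their norms are at most
\[
\frac{\|z_i\|\pscal{z_i}{h'_k}^2}{n}\le\frac{CE_k^2}{\sqrt{n\rho}}
\qquad\text{and}\qquad
\frac{\|z_i\||\pscal{z_i}{h'_{k+1}}|}{n}\le\frac{CE_{k+1}}{\sqrt n}.
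\]
We multiply by $\Gamma$, and use $\Gamma\le2\sqrt{n\rho}$ and $\Gamma g\le C\rho$. This yields
\[
E_{k+1}\le CE_k^2+C(\sqrt\rho+E_k)E_{k+1}.
\]
So $E_{k+1}\le C_1E_k^2$ whenever $E_k$ is below a small constant, with $C_1\ge1$. Since $E_0\le CE$ by (\ref{loo}), induction gives $C_1E_k\le(C_1E_0)^{2^k}$. This proves (2).

\subsection*{Proof of (3)}
The function $G(x)=-x\psi'''(x)$ is nonnegative, Lipschitz, and bounded below on $1\le|x|\le2$. Since $x\psi'''(x+v)=-G(x+v)-v\psi'''(x+v)$, we have $|xr(x,t)+G(x)t^2/2|\le C|t|^3$. By Lemma \ref{lem:gauss}(2), (\ref{multi}) and (\ref{deloc}),
\begin{align*}
-\pscal{\hat\eta}{R(\hat\eta,h_k)}&\ge\frac1{2n}\sum_iG(\pscal{z_i}{\hat\eta})\pscal{z_i}{h_k}^2-\frac Cn\sum_i|\pscal{z_i}{h_k}|^3\\
&\ge(c-CE_k)e_k^2 .
\end{align*}
The left side is at most $Ce_{k+1}$ by (\ref{newton}), and $E_k\le E_0$ is small. Hence $e_{k+1}\ge ce_k^2$, and (3) follows by induction. \qed

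\section{Proofs of Proposition \ref{prop:lasso} and Theorem \ref{thm:upper}}
\subsection{The design and the exact maximizers}\label{sec:design}
Here constants depend only on $\kappa$, and $\eps$ is below a small constant. Set $f=-\bar\ell/n$ and $f_0=-\ell/n$, and let $f_0^{(i)}$ omit the $i$-th term of $f_0$. Let $\rho=(s+\log n)/n\le C\eps^2$, and let $\bar s=\lfloor c_0n/\log p\rfloor$ with $c_0$ small. With probability at least $1-C/n$, the following hold for all $J\subseteq\{1,\dots,p\}$ with $|J|\le\bar s$.
\begin{itemize}
\item[(D1)] The $J\times J$ blocks of the Hessians of $f,f_0,f_0^{(i)}$ are at most $CI$ everywhere. They are at least $cI$ at every $\theta$ supported in $J$ with $\|\theta\|\le\kappa+1$.
\item[(D2)] For $\theta,\theta'$ supported in $J$,
\[
\|[\nabla^2f(\theta)-\nabla^2f(\theta')]_{JJ}\|\le C(\|\theta-\theta'\|+|J|\log(p)/n).
\]
\item[(D3)] We have $\max_{i,j}|x_{ij}|\le C\sqrt{\log p}$, $\|\nabla f_0(\ts)\|_\infty\le C\sqrt{\log(p)/n}$ and $\|[\nabla f_0(\ts)]_\ds\|\le C\sqrt\rho$.
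\end{itemize}
For (D1) and (D2), whiten the columns in $J$, apply Lemma \ref{lem:gauss} with $t=3|J|\log p$, and take a union bound over $J$. For (D3), note that the vectors $(y_i-\psi'(\pscal{\ts}{x_i}))x_i$ are centered and sub-Gaussian, and use Hoeffding's inequality on the coordinates and on a net of the unit sphere of $\rset^s$.

The Hessians are positive semidefinite, so (D1) also bounds their off-diagonal blocks. Thus, if $g$ is any of the functions in (D1), $|J|\le\bar s$, and $\theta-\theta'$ has at most $\bar s$ nonzero entries, then
\begin{equation}\label{gradlip}
\|[\nabla g(\theta)-\nabla g(\theta')]_J\|\le C\|\theta-\theta'\| .
\end{equation}
Write $\hat\theta=\hat\theta^{\ds}$, and for a model $\delta$ put
\[
A=n\|\hat\theta_{\ds\setminus\delta}\|^2,\qquad B=|\delta\setminus\ds|\log p .
\]

\begin{lemma}\label{lem:oracle}
With probability at least $1-C/n$, we have $\|\hat\theta-\ts\|\le C\sqrt\rho$, $\|\nabla f(\hat\theta)\|_\infty\le C\sqrt{\log(p)/n}$, and
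\begin{equation}\label{entry}
|\hat\theta_j-\theta_{\star j}|\le C\sqrt{\log(p)/n}+C\eps|\theta_{\star j}|/\|\ts\|,\qquad j\in\ds .
\end{equation}
Moreover, for every $\delta$,
\begin{gather}
cA-CB\le n[f(\hat\theta^\delta)-f(\hat\theta)]\le CA,\label{sandwich}\\
n\|\hat\theta^\delta-\hat\theta\|^2\le C(A+B)\quad\text{if }A+B\le cn.\label{near}
\end{gather}
\end{lemma}
\begin{proof}
The first bound follows from (\ref{convex}), (D1) and (D3).

The gradient $\nabla f(\hat\theta)$ vanishes on $\ds$. For $j\notin\ds$, write $x_{ij}=\pscal{w_j}{x_{i,\ds}}+\xi_{ij}$, where $\|w_j\|\le\kappa$ and the Gaussian residuals $\xi_{ij}$ are independent of $(y_l,x_{l,\ds})_{l\le n}$. Then
\[
\partial_jf(\hat\theta)=-\frac{\pscal{w_j}{\hat\theta}}n+\frac1n\sum_i\xi_{ij}\big(\psi'(\pscal{\hat\theta}{x_i})-y_i\big).
\]
The last term is conditionally Gaussian with variance at most $\kappa/n$. A union bound gives the second claim.

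For (\ref{entry}) we use rotational invariance, as in \cite{ZSC}. Let $\theta^\circ$ be the minimizer of $f_0$ in the model $\ds$ if it exists and is unique, and $0$ otherwise. By (\ref{convex}), $\|\theta^\circ-\hat\theta\|\le C/n$. With $S=(\Sigma_{\ds\ds})^{1/2}$, write $S\theta^\circ=(1+t)S\ts+\xi$, where $\xi\perp S\ts$. Then $|t|\|\ts\|+\|\xi\|\le C\sqrt\rho$. The law of $\xi$ is invariant under orthogonal maps that fix $S\ts$. By concentration on the sphere, with probability at least $1-C/p$,
\[
\|S^{-1}\xi\|_\infty\le C\|\xi\|\min\big(1,\sqrt{\log(p)/s}\big).
\]
The right side is at most $C\sqrt{\log(p)/n}$, which proves (\ref{entry}).

The upper bound in (\ref{sandwich}) follows from $f(\hat\theta^\delta)\le f(\hat\theta_\delta)$ and (D1). For the lower bound, let $x=\|\hat\theta^\delta-\hat\theta\|$, so that $nx^2\ge A$, and note that $A\le Cn$. If $B\le c_1n$ with $c_1$ small, then $|\delta\cup\ds|\le\bar s$, and by (\ref{convex}),
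\[
f(\hat\theta^\delta)-f(\hat\theta)\ge c\min(x^2,x)-Cx\sqrt{B/n}\ge\frac c2\min(x^2,x)-\frac{C'B}n .
\]
This gives the lower bound in this case, and also (\ref{near}). If $B>c_1n$, the lower bound holds with a large $C$, because $f\ge0$ and $f(\hat\theta)\le f(0)=\log2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lasso}}\label{pf:lasso}
Let $g$ be $f_0$ or $f_0^{(i)}$, and let $\Phi=g+\lambda\|\cdot\|_1$. By (D3), $\|\nabla g(\ts)\|_\infty\le\lambda/2$ if $a_0$ is large. Let $\mathcal B(h)=g(\ts+h)-g(\ts)-\pscal{\nabla g(\ts)}{h}$. Since $\lambda\sqrt s=a\eps$, for all $h$ we have
\begin{equation}\label{basic}
\Phi(\ts+h)-\Phi(\ts)\ge\mathcal B(h)-\tfrac32a\eps\|h_\ds\| .
\end{equation}
Let $\bar\theta$ minimize $\Phi$ subject to $|\mathrm{supp}(\theta)\cup\ds|\le\bar s$. By (\ref{basic}) and (\ref{convex}), $\|\bar\theta-\ts\|\le Ca\eps$.

The set $J=\{j:|\partial_jg(\bar\theta)|\ge\lambda\}$ contains the support of $\bar\theta$. By (\ref{gradlip}), every $J'\subseteq J$ with $|J'|\le\bar s$ satisfies $|J'|\lambda^2/4\le C\lambda^2s$. Since $\eps$ is small, it follows that $|J|\le Cs<\bar s-s$. The constraint therefore allows any single coordinate of $\bar\theta$ to vary. So $\bar\theta$ satisfies the optimality conditions of the unconstrained problem. By strict convexity of $\psi$, any other minimizer has the same fitted values and the same gradient. It is then supported in $J$, and equals $\bar\theta$ by (D1).

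Finally, $h=\tilde\theta-\tilde\theta^{(i)}$ has at most $Cs$ nonzero entries. The two optimality conditions give $\pscal{\nabla f_0(\tilde\theta)-\nabla f_0^{(i)}(\tilde\theta^{(i)})}{h}\le0$. Hence $c\|h\|^2\le|\pscal{x_i}{h}|/n\le C\sqrt{s\log p}\,\|h\|/n$, which is the last claim. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
Define the optimization error and the exact energy of a model by
\begin{align*}
D(\delta)&=n[f(\theta_k^\delta)-f(\hat\theta^\delta)]\ge0,\\
V(\delta)&=\uu(|\delta|-s)\log p+n[f(\hat\theta^\delta)-f(\hat\theta)] .
\end{align*}
Then
\begin{equation}\label{U}
U(\delta):=\log\frac{\Pi_k(\ds)}{\Pi_k(\delta)}=V(\delta)+D(\delta)-D(\ds).
\end{equation}
Since $\|\ts\|\ge\sqrt s\beta_\star$, the assumption on $\beta_\star$ and (\ref{entry}) give $|\hat\theta_j|\ge\beta_\star/2$ on $\ds$. Thus
\begin{equation}\label{Alow}
A\ge|\ds\setminus\delta|\,n\beta_\star^2/4,
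\end{equation}
and (\ref{sandwich}) yields $V(\delta)\ge(\uu-C')|\delta\triangle\ds|\log p$.

Newton's method commutes with linear changes of variables. So Theorem \ref{thm:newton} applies to the model $\ds$ after whitening, with $Q=(n\Sigma_{\ds\ds})^{-1}$ and $e_0\le C'\eps$. Part (1) gives $e_1\le C'\eps^2$, and then $e_k\le(C'\eps)^{2k}$. If $\tilde\theta$ is stable, then $E\le C'\eps$, and part (2) gives $e_k\le(C'\eps)^{2^k}$ for $k\le n$. For $k>n$, part (1) already gives $ne_k^2\le1$. In all cases
\[
D(\ds)\le C'\log p+n(C'\eps)^{2q}.
\]
The assumption on $\uu$ now gives $U(\delta)\ge3|\delta\triangle\ds|\log p$ for $\delta\ne\ds$. Therefore $1-\Pi_k(\ds)\le(1+p^{-3})^p-1\le1/p$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Let $\tau\in(0,1)$ be a small absolute constant, chosen below. Let $z_i\sim\mathbf N(0,I_p)$, and set
\[
v=\frac{\mathbf e_2+\dots+\mathbf e_s}{\sqrt{s-1}},\qquad \ts=v+\beta\mathbf e_1,\qquad x_{i,s+1}=\pscal{v}{z_i}+\tau z_{i,s+1},
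\]
with $x_{ij}=z_{ij}$ for $j\ne s+1$. Then $\pscal{x_i}{\theta}=\pscal{z_i}{L\theta}$, where $L\mathbf e_{s+1}=v+\tau\mathbf e_{s+1}$ and $L$ fixes the other coordinate vectors. We have $\|L\|\le2$ and $\|L^{-1}\|\le2/\tau$, so H\ref{H} holds with $\kappa_0=4/\tau^2$.

The pairs $(y_i,z_i)$ satisfy H\ref{H} with $\kappa=2$, and with the same $\ts$ and $\hat\theta$. Section \ref{sec:design} therefore applies to them with absolute constants. In the rest of this proof $c,C$ are absolute, and in particular \emph{do not depend on $\tau$}. We take $a_1$ large in terms of $\tau$, and $\eps$ small in terms of $\tau$ and $a$.

\subsection*{The error of the lasso}
Let $\omega=a\eps$ and $h=\tilde\theta-\ts$. For $0\le\gamma\le1$, adding $\gamma(\mathbf e_{s+1}-v)$ to $\ts$ changes $L\ts$ by $\gamma\tau\mathbf e_{s+1}$. It changes the lasso objective $\Phi$ by at most
\[
\gamma\lambda+C\gamma^2\tau^2+\gamma\lambda(1-\sqrt{s-1})\le C\gamma^2\tau^2-\gamma\omega/2,
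\]
where we used $s\ge20$. The choice $\gamma=\omega/(4C\tau^2)$ gives $\Phi(\tilde\theta)-\Phi(\ts)\le-c\omega^2/\tau^2$.

By Proposition \ref{prop:lasso}, $\|Lh\|\le1$, and $Lh$ is sparse enough for (D1) to apply to the design $(z_i)$. So $\mathcal B(h)\ge c\|Lh\|^2$, and (\ref{basic}) becomes
\[
c\|Lh\|^2+c\omega^2/\tau^2\le\tfrac32\omega\|h_\ds\|\le3\omega\|Lh\|/\tau .
\]
We conclude that
\begin{equation}\label{twoscales}
\|h_\ds\|\ge c\omega/\tau^2,\qquad \|Lh\|\le C\omega/\tau .
\end{equation}

\subsection*{The optimization errors}
Let $\delta_+=\ds\cup\{s+1\}$ and $\delta_-=\delta_+\setminus\{1\}$. We consider $\delta_-$ only when $\beta\le\eps$. In each model $\delta\in\{\ds,\delta_+,\delta_-\}$, the change of variable $\eta=L\theta$ puts $f$ in the form $F$ of Section \ref{sec:newton}, with covariates $z_{i,\delta}$ and $\|Q\|\le\kappa_0/n$. By (D3) and (\ref{gradlip}), $\|\nabla F((\ts)_\delta)\|\le C\eps$. Hence $\|\hat\eta-(\ts)_\delta\|\le C\eps$, and we can apply Theorem \ref{thm:newton} with $K=2$. By Proposition \ref{prop:lasso}, the leave-one-out term in $E$ is at most $\eps$.

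In the models $\delta_\pm$ the starting point is $L(\tilde\theta_\delta)=(L\tilde\theta)_\delta$, so $E\le C\omega/\tau$ by (\ref{twoscales}). In the model $\ds$ it is $\ts+h_\ds$, so $c\omega/\tau^2\le e_0\le E\le C\omega/\tau^2$ if $\tau$ is small. Parts (2) and (3) of Theorem \ref{thm:newton} give
\[
D(\delta_\pm)\le n(C\omega/\tau)^{2q},\qquad D(\ds)\ge n(c\omega/\tau^2)^{2q}.
\]
We may assume $C\ge1$. Since $\omega\ge\eps$ and $q\ge2$, for $\tau\le c/(2C)$ we obtain
\begin{equation}\label{gap}
D(\ds)-D(\delta_\pm)\ge\tau^{-4}n\eps^{2q}.
\end{equation}

\subsection*{Conclusion}
For any $\delta$, $\Pi_k(\ds)\le e^{U(\delta)}$. Since $V(\delta_+)\le\uu\log p$, part (1) follows from (\ref{U}) and (\ref{gap}). Suppose now that $\beta\le\eps^q$. By (\ref{entry}), $|\hat\theta_1|\le C\beta$. The model $\delta_-$ has size $s$ and contains the support of $\hat\theta-\hat\theta_1\mathbf e_1$. Hence $V(\delta_-)\le Cn\hat\theta_1^2\le Cn\eps^{2q}$. Taking $\tau^{-4}\ge C+1$ gives $U(\delta_-)\le-n\eps^{2q}\le-n\beta^2\le-\log p$. \qed

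\section{Proof of Theorem \ref{thm:three}}\label{pf:three}
The idea is to align part of the initial error with $m$ observations. The first two steps shrink this part quadratically, and $m$ is chosen so that the third step shrinks it only by a factor $\rho$.

We use the construction of Section \ref{pf:lower}, with $\beta=s^{-1/2}$ and a small fixed $\tau$. The constants $c,C$ are absolute, while the symbols $O$ and $o$ may depend on $\tau$ and are understood in probability. Here $\rho\sim s/n$, so
\[
\eps^4=o(\rho),\qquad \rho=o(\eps^2).
\]
Both $\eps$ and $\|\hat\theta-v\|$ tend to zero polynomially fast in $s$.

\subsection*{The estimator}
For a standard Gaussian $X$, let $\mu_j=\PE[\psi'''(X)X^j]$ and $\nu_j=\PE[\psi''(X)X^j]$. Then $\mu_1,\mu_3<0$ and $\nu_0,\nu_2>0$. Define the numbers
\[
\xi_0=\frac\eps\tau,\quad\zeta_0=\eps,\qquad
\xi_{j+1}=\frac{\mu_3\xi_j^2+\mu_1\zeta_j^2}{2\nu_2},\quad
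\zeta_{j+1}=\frac{\mu_1\xi_j\zeta_j}{\nu_0}.
\]
We have $\zeta_2\le-c\eps^4/\tau^3$ and $\zeta_2=O(\eps^4)$. Let $m=\lceil s\zeta_2^2\rceil$ and $I=\{1,\dots,m\}$. Then $m=o(s)$, and $m\to\infty$ because $\alpha<5/4$.

From now on $z_i$ and $Z$ are restricted to the columns in $\ds$. Let $P$ be the projection of $\rset^s$ onto $v^\perp$, let $\mathbf 1=(1,\dots,1)\in\rset^m$, and set
\[
w=\frac{PZ_I^\T\mathbf 1}{\|PZ_I^\T\mathbf 1\|},\qquad
\tilde\theta=\ts+\eps w+\frac\eps\tau(v-\mathbf e_{s+1}).
\]
Then $\|\tilde\theta-\ts\|\le4\eps/\tau^2$. Since $L(\tilde\theta-\ts)=\eps(w-\mathbf e_{s+1})$, in the model $\delta_+$ we have $e_0\le C\eps$. Theorem \ref{thm:newton}(1) gives in turn $e_1\le C\eps^2$, $e_2\le C\eps^4$ and $e_3\le C\rho\eps^4$. Hence
\begin{equation}\label{Dplus}
D(\delta_+)\le Cn\rho^2\eps^8 .
\end{equation}

\subsection*{The first two steps in the true model}
We use the notation of Section \ref{pf:newton}, with $\hat\eta=\hat\theta$. Let $\bar h_j=\xi_jv+\zeta_jw$ and $\eps_j=\eps^{2^j}$. We claim that
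\begin{equation}\label{track}
\|h_j-\bar h_j\|=o(\eps_j),\qquad j=0,1,2 .
\end{equation}
For $j=0$ this holds because $\|\hat\theta-\ts\|=O(\sqrt\rho)$. Assume it for some $j\le1$, and note that $\rho=o(\eps_j)$. By (\ref{lip}) and the integral form of $R$,
\[
\|R(\hat\theta,h_j)-R(\hat\theta,\bar h_j)\|\le C(\|h_j-\bar h_j\|+\rho)(\|h_j\|+\|\bar h_j\|)=o(\eps_j^2).
\]
The rows in $I$ contribute at most $\|Z_I\|^2\|\bar h_j\|/n=O(\rho\eps_j)=o(\eps_j^2)$ to $R(\hat\theta,\bar h_j)$.

The other rows are independent of $w$, so $\max_{i\notin I}\pscal{z_i}{\bar h_j}^2=O(\eps_j^2\log n)$. We have $|r(x,t)-\psi'''(x')t^2/2|\le t^2(|t|+|x-x'|)$. So replacing $r$ in these rows by $\psi'''(\pscal{z_i}{v})\pscal{z_i}{\bar h_j}^2/2$ changes $R$ by
\[
O(\eps_j^2\log n)\,(\eps_j+\|\hat\theta-v\|)=o(\eps_j^2).
\]
What remains is a sum of conditionally i.i.d.\ vectors, with total variance $O(\eps_j^4s/n)$. Computing its mean gives
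\[
R(\hat\theta,h_j)=\tfrac12(\mu_3\xi_j^2+\mu_1\zeta_j^2)v+\mu_1\xi_j\zeta_jw+o(\eps_j^2).
\]
By (\ref{lip}), and the operator norm convergence of sub-Gaussian sample covariance matrices when $s=o(n)$ (\cite{Ver}, Theorem 4.7.1), $H(\eta_j)=\nu_2vv^\T+\nu_0P+o(1)$. With (\ref{newton}), this proves (\ref{track}) for $j+1$.

\subsection*{The third step}
Since $m=o(s)$, both $Z_IZ_I^\T$ and $Z_IPZ_I^\T$ equal $s(I_m+o(1))$. Also $\|Z_Iv\|=O(\sqrt m)$ and $\zeta_2\sqrt{s/m}\to-1$. Hence (\ref{track}) gives $\|Z_Ih_2+\mathbf 1\|=o(\sqrt m)$. By (\ref{loo}) and the independence of $z_i$ and $\hat\eta^{(i)}$, we also have $\max_i|\pscal{z_i}{\hat\theta-v}|=o(1)$.

Put $t_i=\pscal{z_i}{h_2}$ and $r_i=r(\pscal{z_i}{\hat\theta},t_i)$. A fixed fraction of the indices in $I$ have $\pscal{z_i}{v}\in[-2,-1]$. On that interval $r(x,-1)=\int_0^1t\psi'''(x-t)dt\ge c$. Therefore $\|r_I\|\ge c\sqrt m$ with probability tending to one, and $R_I=Z_I^\T r_I/n$ satisfies
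\[
\|R_I\|\ge c\sqrt{sm}/n\ge c\rho\eps^4/\tau^3 .
\]

The other rows cannot cancel this. The unit vector $\bar w=R_I/\|R_I\|$ lies in the row space of $Z_I$, which has dimension $m$ and is independent of the other rows. Let $\phi_i=\min(1,|t_i|)$. We apply (\ref{weights}) once in $\rset^s$, and once in this row space conditionally on $Z_I$:
\begin{align*}
\frac1n\sum_{i\notin I}|r_i\pscal{z_i}{\bar w}|
&\le\Big(\frac1n\sum_i\phi_it_i^2\Big)^{1/2}\Big(\frac1n\sum_{i\notin I}\phi_i\pscal{z_i}{\bar w}^2\Big)^{1/2}\\
&\le Ce_2(e_2+\rho)^{1/2}\Big(e_2+\frac{m+\log n}n\Big)^{1/2}=o(\rho\eps^4).
\end{align*}
By (\ref{newton}), $e_3\ge c\rho\eps^4/\tau^3$, so $D(\ds)\ge c\tau^{-6}n\rho^2\eps^8$. We choose $\tau$ small and compare with (\ref{Dplus}). With probability tending to one,
\[
\log\Pi_3(\ds)\le\uu\log p-n\rho^2\eps^8\le\uu\log p-s^6/n^5 .
\]
The right side tends to $-\infty$ because $\alpha<6/5$. \qed

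\section{Proof of Theorem \ref{thm:mix}}\label{pf:mix}
We use $U$ from (\ref{U}) as a drift function. Drift conditions for variable selection appear in \cite{ZYVRR}, and the descent estimate below is of the type used for forward-backward selection in \cite{Zhang}. In this proof $c,C$ do not depend on $\uu$. We take $\uu$ and $n\beta_\star^2/(\uu\log p)$ large, and then $\eps$ small in terms of $\uu$.

\subsection*{Optimization errors near the true model}
Let $W=A+\uu B$. By (\ref{sandwich}) and (\ref{Alow}),
\[
cW\le V\le CW,\qquad W\ge\uu|\delta\triangle\ds|\log p .
\]
At the initial state, $B\le Cs\log p$ and $A\le n\|\hat\theta-\tilde\theta\|^2\le Cs\log p$. So we can fix $\Lambda=C_1\uu s\log p$ with $V(\delta^{(0)})+\log p\le\Lambda/2$.

If $V(\delta)\le2\Lambda$, then $|\delta|\le Cs$, and by (\ref{near}),
\[
\|\tilde\theta_\delta-\hat\theta^\delta\|\le\|\tilde\theta-\hat\theta^\delta\|\le C\sqrt\uu\,\eps .
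\]
By (\ref{newton}), (D1) and (D2), the Newton errors in this model satisfy $e_{j+1}\le Ce_j(e_j+\eps^2)$. Thus $e_k\le(C\uu\eps^2)^k$, and the assumption on $n$ gives $D(\delta)\le\log p$.

It follows that $U\ge V-\log p$ everywhere, and that $U(\delta^{(0)})\le\Lambda/2$. On the set $\{U\le\Lambda\}$ we have $V\le2\Lambda$ and $cW\le U\le CW$.

\subsection*{Single flips}
Fix $\delta$ with $U(\delta)\le\Lambda$. Let $h=\hat\theta^\delta-\hat\theta$, $\Delta_j=U(\delta^j)-U(\delta)$ and $\Delta'_j=V(\delta^j)-V(\delta)$. Since $D\ge0$, and $D(\delta^j)\le\log p$ whenever $\Delta'_j\le0$,
\[
\Delta_j\ge\Delta_j'-\log p,\qquad(-\Delta_j)_+\ge-\Delta'_j-\log p .
\]
By (D1) and (\ref{convex}), deleting $j\in\delta$ raises the minimum of $f$ by between $c$ and $C$ times $(\hat\theta^\delta_j)^2$. Adding $j\notin\delta$ lowers it by between $c$ and $C$ times $(\partial_jf(\hat\theta^\delta))^2$. For the latter we use that this derivative is small, by (\ref{gradlip}) and Lemma \ref{lem:oracle}.

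We first bound the number $\nu$ of indices with $\Delta_j\le6\log p$. At most $W/(\uu\log p)$ of them lie in $\delta\triangle\ds$. One in $\delta\cap\ds$ has $n(\hat\theta_j^\delta)^2\le C\uu\log p$, and hence $nh_j^2\ge\uu\log p$, because $|\hat\theta_j|\ge\beta_\star/2$. One outside $\delta\cup\ds$ has
\[
n\big(\partial_jf(\hat\theta^\delta)-\partial_jf(\hat\theta)\big)^2\ge c\uu\log p .
\]
By (\ref{near}), $n\|h\|^2\le CW$. Applying (\ref{gradlip}) to subsets of size at most $\bar s$, as in Section \ref{pf:lasso}, we find
\begin{equation}\label{count}
\nu\le CW/(\uu\log p)\le Cs .
\end{equation}

Next we bound $\mathcal S=\sum_j(-\Delta_j)_+$ from below. Summing over $j\in\delta\setminus\ds$ and using (\ref{near}) gives
\[
\mathcal S\ge(\uu-1)B-Cn\|h\|^2\ge(\uu-C)B-CA .
\]
On the other hand, $\nabla f(\hat\theta^\delta)$ vanishes on $\delta$ and $\nabla f(\hat\theta)$ vanishes on $\ds$. So
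\[
c\|h\|^2\le\pscal{\nabla f(\hat\theta^\delta)-\nabla f(\hat\theta)}{h}\le\big(\|[\nabla f(\hat\theta^\delta)]_{\ds\setminus\delta}\|+C\sqrt{B/n}\big)\|h\| .
\]
Since $n\|h\|^2\ge A$, summing over $j\in\ds\setminus\delta$ and using (\ref{Alow}) gives $\mathcal S\ge cA-CB$. Adding a small multiple of the first lower bound to the second, we get $\mathcal S\ge cW$ for large $\uu$.

\subsection*{Drift}
The chain flips $j$ with probability $p^{-1}(1+e^{\Delta_j})^{-1}$. For $x\ge0$, both $x/(1+e^x)$ and $e^{x/2}/(1+e^x)$ are at most $e^{-x/2}$. So if $\delta'$ is the next state, (\ref{count}) gives
\begin{align}
\PE\,U(\delta')&\le U(\delta)+\frac{\nu-\mathcal S/2}{p}+p^{-3}\le\Big(1-\frac{c_2}p\Big)U(\delta)+p^{-3},\label{drift}\\
\PE\,e^{(U(\delta')-U(\delta))/2}&\le1+\frac{\nu+1}p\le e^{Cs/p},\label{expo}
\end{align}
for some constant $c_2>0$.

Let $N_0=\lceil2p\log(p)/c_2\rceil$, and let $\sigma$ be the first time that $U>\Lambda$. By (\ref{expo}) and optional stopping,
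\[
\PP(\sigma\le N_0)\le\exp(CsN_0/p-\Lambda/4)\le1/p
\]
for large $\uu$. Since $U\ge0$, iterating (\ref{drift}) gives
\[
\PE[U(\delta^{(N)});\sigma>N]\le\Lambda e^{-c_2N/p}+Cp^{-2}.
\]
Away from $\ds$ we have $U\ge c\uu\log p$. Markov's inequality then yields, for $N\le N_0$,
\[
\PP(\delta^{(N)}\ne\ds)\le C(se^{-c_2N/p}+p^{-1}).
\]
Theorem \ref{thm:upper} gives $\Pi_k(\ds)\ge1-1/p$, so the result holds for $N\le N_0$. At time $N_0$ the bound is at most $C/p$, and the distance to stationarity does not increase afterwards. \qed

\end{document}
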